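\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{A Short Proof of the Performance Guarantee for Greedy Coflow
Scheduling in Multi-Core OCS Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network with $K$ parallel optical circuit switching (OCS) cores,
a coflow scheduler must decide where and when each flow is sent. For
$M$ coflows available at time zero, under not-all-stop reconfiguration
without circuit reuse, Wang, Shen, Tian and Wang proved that a greedy
algorithm approximates the total weighted coflow completion time
within $2M\frac{w_{\max}}{w_{\min}}\max\{K,\tau_{\max}\}$. Here
$w_{\max}$ and $w_{\min}$ are the extreme weights, and $\tau_{\max}$
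is the largest number of flows of one coflow at one port.

This paper gives a simpler proof for the same algorithm and model. Let
$L$ be the workload of the busiest port when all flows are placed on
the fastest core. The algorithm finishes every coflow by time $2L$,
and no schedule finishes all of them before time $L/K$. This gives the
ratio $2KW/w_{\min}$, where $W$ is the total weight, which implies the
original ratio and does not involve $\tau_{\max}$. If each coflow's
flows are scanned largest first and the number of ports is
unrestricted, the new ratio is tight against an optimum that may split
flows, as the model allows.
\end{abstract}

\section{Introduction}
A communication stage of a data-parallel job ends when the last of its
transfers ends. A coflow~\cite{coflow} is the set of transfers in such
a stage, and its coflow completion time (CCT) measures how long the
job waits for the network. When the network has several optical
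circuit switching (OCS) cores, the scheduler must distribute the flows
over cores of different speeds. On each core it must then order
circuits that compete for ports and take time to set up.

Wang \textit{et al.}~\cite{source} proposed a greedy algorithm for
this problem, with all coflows available at time zero and not-all-stop
reconfiguration without circuit reuse. Their main theorem bounds its
approximation ratio for total weighted CCT by
\begin{equation}
2M\frac{w_{\max}}{w_{\min}}\,\psi,\qquad
\psi=\max\{K,\tau_{\max}\}.\label{eq:old}
\end{equation}
Their proof passes through four lemmas. It bounds the algorithm's
makespan and breaks that bound into one term per coflow. It also
derives a lower bound for each coflow by averaging per-core bounds.
The upper bound charges a coflow up to $\tau_{\max}$ reconfigurations
and the lower bound charges it only one, so a further lemma reconciles
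them through $\psi$.

We show that the passage to individual coflows is unnecessary. Let $L$
be the workload of the busiest port when all flows are placed on the
fastest core. This number bounds the algorithm from above, and it also
bounds the optimum from below, because the $K$ copies of that port
must share at least $L$ units of work. The per-core and per-coflow
lower bounds, the reconciling lemma, and the separate accounts of
volume and flow count all drop out. The two greedy properties used
in~\cite{source} remain, but need only a few sentences. The whole
proof consists of Lemmas~\ref{lem:lb} and~\ref{lem:ub} and the
one-line deduction of Theorem~\ref{thm:main}. It gives the ratio
$2KW/w_{\min}$, where $W$ is the total weight. This never
exceeds~\eqref{eq:old}.

Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} gives
the proof and also recovers the other two theorems of~\cite{source}.
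Section~\ref{sec:tight}, on which the proof does not depend, shows
that the new ratio is tight for largest-first scanning, with
unrestricted port count and a splitting optimum.
Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:related}
We group the relevant results by network type and indicate which of
their ideas are used here.

\subsection{Single-Core Networks}
In a greedy schedule, a transfer waits only while one of its two
endpoints is busy. This observation is classical in open-shop and
file-transfer scheduling; see Coffman \textit{et al.}~\cite{cgjl}.
Sunflow~\cite{sunflow} applies it to one not-all-stop OCS core. It
underlies \cite[Lemma~3]{source} and the second half of our
Lemma~\ref{lem:ub}. The trees in Section~\ref{sec:tight} are in the
spirit of those that force a factor of almost two in online edge
coloring~\cite{bmn}.

\subsection{Multi-Core EPS Networks}
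For one coflow on parallel electrical packet switching (EPS) cores,
Weaver~\cite{weaver} assigns whole flows greedily. Its guarantee is
the ratio of the total rate to the fastest rate. The first half of our
Lemma~\ref{lem:ub} also compares the greedy choice with the fastest
core, an idea we take from \cite[Lemma~2]{source}.

\subsection{Multi-Core OCS Networks}
The only earlier proof of~\eqref{eq:old} that we know is the original
one. Guarantees independent of $M$ and the weights are known for other
algorithms, which solve linear programs (LPs). Wang \textit{et
al.}~\cite{followup} obtain $32K$ for zero release times. Their LP
bounds the cumulative volume and the cumulative number of
reconfigurations at a port in two separate constraints. Our
Lemma~\ref{lem:lb} is a capacity count of the same kind that takes the
two together.

Chen~\cite{chen1,chen2} charges both costs to each port of each core
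and compares with the best non-splitting schedule. For not-all-stop
cores, LP rounding gives a makespan ratio of at most
$2K$~\cite{chen1}. Without circuit reuse, it gives ratios of at most
$6$ for makespan and $64$ for total weighted CCT~\cite{chen2}. These
guarantees do not apply to the greedy algorithm studied here, and no
cited result is needed in our proofs.

\section{System Model and Problem Formulation}\label{sec:model}
The model is that of~\cite{source}.

\subsection{Network Architecture}
There are $N$ ingress ports, $N$ egress ports, and $K$ independent
cores, each with its own copy of every port. Core $k$ transmits at
rate $r^k>0$. We number the cores so that core~$1$ is a fastest one,
and write $R=\sum_k r^k$.

\subsection{Traffic Abstraction}
A flow $f$ has an ingress port, an egress port, and a size $d_f>0$. We
write $f\ni p$ if $p$ is one of its two ports. Each coflow $C_m$,
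$1\le m\le M$, is a nonempty set of flows, at most one per port pair,
and has a weight $w_m>0$. Let $\mathcal F$ be the disjoint union of
the coflows. The sum, minimum and maximum of the weights are $W$,
$w_{\min}$ and $w_{\max}$. The largest volume and the largest number
of flows that $C_m$ has at a port are $\rho_m$ and $\tau_m$, and
$\tau_{\max}=\max_m\tau_m$.

\subsection{Reconfiguration Mechanism}
Sending $d>0$ units of a flow on core $k$ occupies both of its ports
on that core for an uninterrupted interval of length $\delta+d/r^k$.
Here $\delta>0$ is the reconfiguration delay, which is paid every time
because circuits are not reused. A copy of a port serves one
transmission at a time, and other ports are unaffected (not-all-stop).
If a set $A$ of whole flows is sent on core $k$, its busiest port is
therefore occupied for total time
\begin{equation}
\Phi^k(A)=\max_p\sum_{f\in A:\,f\ni p}
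\Bigl(\delta+\frac{d_f}{r^k}\Bigr).
\end{equation}

\subsection{Problem Definition}
Every flow may start from time zero. A feasible schedule divides each
flow into one or more pieces on different cores and times the pieces
subject to the rules above. The CCT of a coflow is the time at which
its last piece ends, and the goal is to minimize the weighted sum of
the CCTs. We write $T_m$ for the CCT of $C_m$ under
Algorithm~\ref{alg} and $T_m^*$ for its CCT in an optimal schedule,
and set $\OPT=\sum_m w_mT_m^*$.

\section{Multi-Core Coflow Scheduling}\label{sec:main}
We compare both the optimum and the algorithm with
\begin{equation}
L=\Phi^1(\mathcal F).
\end{equation}

\subsection{Derivation of the Lower Bound}
\begin{lemma}[Global Lower Bound]\label{lem:lb}
In every feasible schedule, some coflow has CCT at least $L/K$.
\end{lemma}
\begin{IEEEproof}
However a flow $f$ is divided, it pays $\delta$ at least once, and
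each piece is sent at rate at most $r^1$. The durations of its pieces
thus sum to at least $\delta+d_f/r^1$. Summing over the flows at a
port $p$ that attains $L$, we find that the $K$ copies of $p$ are
occupied for total time at least $L$. One copy is occupied for at
least $L/K$, so its last piece ends no earlier than that.
\end{IEEEproof}

\subsection{Approximation Algorithm}
Algorithm~\ref{alg} is \cite[Algorithm~1]{source} in the present
notation. A flow \emph{starts} when its reconfiguration begins. Ties
are broken arbitrarily.

\begin{algorithm}[h]
\caption{Greedy Multi-Core Scheduling~\cite{source}}\label{alg}
\begin{algorithmic}[1]
\Statex $\triangleright$ COFLOW ORDERING
\State Sort the coflows by non-increasing $w_m/(\delta+\rho_m/R)$
\Statex $\triangleright$ FLOW ASSIGNMENT
\State $A^k\gets\emptyset$ for every core $k$
\For{each flow $f$, in coflow order and largest first within a coflow}
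\State Add $f$ to $A^k$ for a $k$ minimizing $\Phi^k(A^k\cup\{f\})$
\label{line:assign}
\EndFor
\Statex $\triangleright$ CIRCUIT SCHEDULING
\For{each core $k$, at time $0$ and whenever a flow ends on $k$}
\State Scan the waiting flows of $A^k$ in coflow order, starting each
one that finds both its ports on $k$ free\label{line:scan}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Performance Guarantees}
\subsubsection{Makespan Bound}
One lemma covers both the assignment and the circuit schedule.

\begin{lemma}[Makespan Bound]\label{lem:ub}
Algorithm~\ref{alg} satisfies $T_m\le2L$ for every $m$.
\end{lemma}
\begin{IEEEproof}
In Line~\ref{line:assign}, core~$1$ always offers a value of at most
$\Phi^1(\mathcal F)=L$, so the chosen core does too. Hence no port of
any core is occupied for more than $L$ in total.

After a scan, every waiting flow has an occupied port, and no port is
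released between scans. So at every instant before a flow ends,
whether it is waiting or running, one of its two ports on its core is
occupied. It therefore ends by time $2L$.
\end{IEEEproof}

\subsubsection{Deterministic Approximation Ratio}
The two lemmas give \cite[Theorem~1]{source} in a stronger form.

\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:model}, Algorithm~\ref{alg} satisfies
\[
\sum_m w_mT_m\le\frac{2KW}{w_{\min}}\,\OPT
\le2M\frac{w_{\max}}{w_{\min}}\,\psi\,\OPT .
\]
\end{thm}
\begin{IEEEproof}
Lemma~\ref{lem:ub} gives $\sum_m w_mT_m\le2WL$, and Lemma~\ref{lem:lb}
gives $\OPT\ge w_{\min}L/K$. The second inequality holds because
$W\le Mw_{\max}$ and $K\le\psi$.
\end{IEEEproof}

\begin{cor}
Algorithm~\ref{alg} is a $2KM$-approximation for equal weights and a
$2K$-approximation for a single coflow.
\end{cor}

\subsubsection{Refined Approximation Ratio}
The bound in \cite[Theorem~2]{source} is stated in terms of
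\[
a_m=\frac{\rho_m}{r^1}+\tau_m\delta,\qquad
\Gamma_{w,a}=\frac{W\sum_m a_m}{\sum_m w_ma_m}.
\]
To recover it we use the inequality $a_m\le\psi T_m^*$, as
in~\cite{source}, and prove that inequality directly.

\begin{thm}
In the same model, Algorithm~\ref{alg} satisfies
$\sum_m w_mT_m\le2\psi\,\Gamma_{w,a}\,\OPT$.
\end{thm}
\begin{IEEEproof}
No data moves before time $\delta$, and the copies of a port have
total rate at most $Kr^1$. Thus $\rho_m\le Kr^1(T_m^*-\delta)$, and
$a_m\le K(T_m^*-\delta)+\tau_m\delta\le\psi T_m^*$. Coflow $C_m$
contributes at most $a_m$ to $L$, so Lemma~\ref{lem:ub} gives
\begin{align*}
\sum_m w_mT_m\le2W\sum_m a_m&=2\Gamma_{w,a}\sum_m w_ma_m\\
&\le2\psi\,\Gamma_{w,a}\,\OPT,
\end{align*}
as required.
\end{IEEEproof}

\subsubsection{Approximation Ratio of the EPS Variant}
In a network of $H$ EPS cores, $\delta=0$, and flows may be preempted
and may share the rate of a port. The next statement contains
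\cite[Theorem~3]{source}.

\begin{thm}
For coflows available at time zero on $H$ EPS cores,
Algorithm~\ref{alg} with $\delta=0$ has approximation ratio at most
$2HW/w_{\min}\le2MHw_{\max}/w_{\min}$.
\end{thm}
\begin{IEEEproof}
The proof of Lemma~\ref{lem:ub} is unchanged. A port attaining $L$
must carry volume $Lr^1$ at total rate at most $Hr^1$, so
$\OPT\ge w_{\min}L/H$.
\end{IEEEproof}

\section{Worst-Case Evaluation}\label{sec:tight}
Our proof ignores the coflow order, so one might expect a longer
analysis to give a better function of $K$ and the weights. We show
that it cannot. The scan order within a coflow is left open
in~\cite{source}; here we reuse the order of the assignment phase.

\begin{thm}\label{thm:tight}
Suppose Line~\ref{line:scan} scans each coflow's flows largest first.
For any fixed $K$, $M$ and positive weights, the supremum of
$\sum_m w_mT_m/\OPT$ is $2KW/w_{\min}$. The supremum is over instances
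with any number of ports, and the optimum may split flows.
\end{thm}

By Theorem~\ref{thm:main}, it suffices to construct instances that
approach this value. The next three subsections do so.

\subsection{Instance Setup}
Set $\delta=1$ and all rates to $1$, and call $1+d_f$ the
\emph{length} of $f$. Number the coflows so that $w_M=w_{\min}$. Fix
an integer $n\ge1$ and let $X$ be large. Terms written $O(1)$ stay
bounded as $X\to\infty$.

Each of $C_1,\dots,C_{M-1}$ has $2K$ \emph{small} flows of size $1$,
one from an ingress port $u$ to each of the egress ports
$v_1,\dots,v_{2K}$.

Coflow $C_M$ consists of a forest and $K-1$ \emph{plugs}. The plugs
are flows on private ports, with lengths $(n+1)X+i$ for $1\le i<K$.
The roots of the forest are $u$, of rank $2n$, and the ports $v_j$, of
rank $2n-1$. Recursively, for each positive $s\in\{t,t-2,\dots\}$, a
port of rank $t$ gets a new child of rank $s-1$, joined to it by a
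flow of \emph{level} $s$. Even ranks are ingress ports and odd ranks
are egress ports; unused ports equalize the two sides. A flow of level
$s$ has length $x_s=X-2s$, increased by $1$ if it touches a root.

A root has $n$ forest flows, and any other port has at most $n+1$. For
large $X$, the flows other than plugs therefore have total length at
most $(n+1)X$ at each port.

\subsection{Baseline Schedule}
Send the small flows one by one, in time $O(1)$. Then split every flow
of $C_M$ equally among the cores. Coloring edges from the roots
downward divides the forest into $n+1$ matchings, each of which takes
time at most $1+X/K$. The plugs run alongside them. Hence
\begin{equation}
\OPT\le w_{\min}(n+1)X/K+O(1).\label{eq:base}
\end{equation}

\subsection{Behavior of the Algorithm}
\subsubsection{Assignment}
For large $X$, coflow $C_M$ comes last. The small flows are equal and
share $u$, so each goes to a core with the fewest flows. Every core
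thus receives two flows of each of $C_1,\dots,C_{M-1}$. The plugs come
next, longest first. A plug of length $y$ gives the value $y$ on a
core without a plug and a larger value elsewhere, so the plugs take
distinct cores. The entire forest then goes to the remaining core,
whose value stays at most $(n+1)X$. That core scans the small flows
first, and then the forest flows by increasing level.

\subsubsection{Timetable of One Tree}
Put $\theta_s=x_1+\dots+x_s$ and $\theta_0=0$. Consider a tree whose
flows are not delayed by small flows. We show by induction on $s$ that
its level-$s$ flows start at $\theta_{s-1}$, and that no flow of
higher level starts before $\theta_s$.

A level-$s$ flow meets the lower levels $s-1,s-3,\dots$ at its child
end and $s-2,s-4,\dots$ at its parent end. The former flows do not
touch a root, so they end by $\theta_{s-1}$. If $s>1$, one of them
ends exactly then and triggers a scan. The latter flows end by
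$\theta_{s-2}+1\le\theta_{s-1}$. The level-$s$ flows are port-disjoint
and are scanned before higher levels, so they all start at
$\theta_{s-1}$. Every flow of higher level shares a port with one of
them, and is therefore blocked until at least $\theta_s$.

\subsubsection{Delay of the Small Flows}
If $M>1$, a small flow starts on this core at time $0$; say it goes to
$v_1$. The level-$1$ flows at $v_2,\dots,v_{2K}$ also start at time
$0$. The small flows to $v_1$ then run consecutively and end by time
$2M<\theta_1$, before the tree at $u$ needs its root. So the trees at
$u,v_2,\dots,v_{2K}$ follow the timetable until a small flow to some
$v_j$ with $j\ge2$ starts.

In the timetable, the interval $[\theta_{s-1},\theta_s+1)$ is occupied
at $v_j$ for odd $s\le2n$ and at $u$ for even $s\le2n$. Every time in
$(0,\theta_{2n}]$ is interior to one of these intervals, so no such
small flow starts by $\theta_{2n}$. Each of $C_1,\dots,C_{M-1}$ has
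such a flow on this core, and $C_M$ has a flow of level $2n$ at $u$.
Thus $T_m\ge\theta_{2n}=2nX-O(1)$ for all $m$. Together
with~\eqref{eq:base}, this gives
\[
\liminf_{X\to\infty}\frac{\sum_m w_mT_m}{\OPT}
\ge\frac{n}{n+1}\cdot\frac{2KW}{w_{\min}}.
\]
Letting $n\to\infty$ proves Theorem~\ref{thm:tight}.
\hfill$\blacksquare$

\section{Conclusions}\label{sec:end}
In the model of~\cite{source}, the guarantee for greedy multi-core OCS
scheduling follows from comparing both schedules with one port
workload. The comparison gives the ratio $2KW/w_{\min}$ and removes
the dependence on $\tau_{\max}$. Under the conditions of
Theorem~\ref{thm:tight}, no smaller function of $K$ and the weights is
valid. We have not determined the exact ratio for a fixed number of
ports or against a non-splitting optimum.

\end{document}
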